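\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\w}{\vec{w}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\sign}{\mathrm{sgn}}

\title{ReLU Regression with Massart Noise\\ from a Near-Linear Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
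\maketitle

\begin{abstract}
We consider the task of exactly recovering a ReLU on $\R^d$ when each label can be
corrupted with probability $\eta<1/2$. Diakonikolas, Park and Tzamos gave a
polynomial-time algorithm that uses $\tilde O(d^3/(\rho\lambda^2(1-2\eta)^2))$ samples,
where $\rho$ and $\lambda$ are anti-concentration parameters of the examples. Under the
same distributional assumptions, we give a polynomial-time algorithm that uses
$\tilde O(d/(\rho\lambda(1-2\eta)^2))$ samples in the standard Massart model. Up to
logarithmic factors, this is optimal in each of the four parameters separately. Their
paper also allows a stronger adversary, who sees the whole set of corruptible labels
before changing any of them. Against that adversary we obtain
$\tilde O(d^2/(\rho\lambda(1-2\eta)^2))$ samples for ReLUs and
$\tilde O(d/(\rho(1-2\eta)^2))$ samples for linear functions. The near-linear bound for
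ReLUs comes from running the ellipsoid method on a single small sample without
overfitting to its noise.
\end{abstract}

\section{Introduction}

Fitting a Rectified Linear Unit $\x\mapsto\relu(\w\cdot\x)=\max\{0,\w\cdot\x\}$ is one of
the simplest nonlinear regression problems, and a useful test case for learning with
corrupted labels. With clean labels it reduces to linear programming. With worst-case
corruptions, even the linear version is computationally hard~\cite{HM13}. The Massart
model~\cite{MN06} lies between these extremes: the corrupted values are arbitrary, but
the positions open to corruption are random.

Diakonikolas, Park and Tzamos~\cite{DPT21} showed that this randomness permits exact
recovery in polynomial time, with no moment or tail assumptions on the examples. Their
algorithm uses about $d^3$ samples to determine $d$ parameters, and to our knowledge
this bound has not been improved. We address the following question:
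\begin{center}
\emph{Can a ReLU be recovered efficiently under Massart noise from about $d$ samples,\\
without further assumptions on the distribution?}
\end{center}

The Massart model for real labels appears in the literature in two versions, and we
treat both.

\begin{definition}[Massart Noise]\label{def:massart}
Let $f:\R^d\to\R$ be the target function and let $\eta<1/2$. Examples
$\x_1,\dots,\x_m$ are drawn i.i.d.\ from $\D_\x$. Independently, i.i.d.\ coins
$\sigma_1,\dots,\sigma_m\in\{\pm1\}$ are drawn with $\Pr[\sigma_i=-1]=\eta$. An
adversary who knows $f$ and all the examples picks values $z_1,\dots,z_m$. The learner
receives $(\x_i,y_i)_{i=1}^m$, where $y_i=f(\x_i)$ if $\sigma_i=1$ and $y_i=z_i$
otherwise.
\begin{itemize}
\item[(a)] In the \emph{standard} model, the values $z_i$ are chosen without seeing the coins.
\item[(b)] In the \emph{adaptive} model, they may depend on all the coins.
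\end{itemize}
\end{definition}

The standard model includes i.i.d.\ samples from any distribution with
$\Pr[y\neq f(\x)\mid\x]\le\eta$, which is the usual definition of Massart noise
(see~\cite{DKRS22}). The adaptive model is the one in~\cite{DPT21}. Our distributional
assumption is also theirs.

\begin{definition}[Anti-concentration]\label{def:anti}
A distribution $\D_\x$ on $\R^d$ is \emph{$(\rho,\lambda)$-anti-concentrated} if
$\Pr[\w\cdot\x\ge0]\ge\lambda$ and
$\Pr[\vec r\cdot\x=0\mid\w\cdot\x\ge0]\le1-\rho$ for all non-zero $\vec r,\w\in\R^d$.
\end{definition}

\subsection{Main Results}

Throughout, $\beta=1-2\eta$, and $b$ bounds the bit complexity of the samples and of the
target vector $\w^*$. We begin with linear functions, for which~\cite{DPT21} use
$\tilde O(d^3/(\rho\beta^2))$ samples.

\begin{theorem}[Linear Regression]\label{thm:linear}
Let $f(\x)=\w^*\cdot\x$, and suppose $\Pr_{\x\sim\D_\x}[\vec r\cdot\x=0]\le1-\rho$ for all
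non-zero $\vec r$. In the adaptive model, there is an algorithm that draws
$O\big(\frac{d}{\rho\beta^2}\log\frac{d}{\rho\beta}\big)$ samples, runs in
$\poly(d,b,\rho^{-1},\beta^{-1})$ time, and outputs $\w^*$ with probability at least $9/10$.
\end{theorem}

For ReLUs, the main theorem of~\cite{DPT21} uses $\tilde O(d^3/(\rho\lambda^2\beta^2))$
samples. Our main result makes the dependence on both $d$ and $1/\lambda$ nearly linear.

\begin{theorem}[ReLU Regression, Standard Model]\label{thm:main}
Let $f(\x)=\relu(\w^*\cdot\x)$, and let $\D_\x$ be $(\rho,\lambda)$-anti-concentrated. In
the standard model, there is an algorithm that draws
\[
O\Big(\frac{d}{\rho\lambda\beta^2}\,\log^8\frac{db}{\rho\lambda\beta}\Big)
\]
samples, runs in $\poly(d,b,\rho^{-1},\lambda^{-1},\beta^{-1})$ time, and outputs $\w^*$
with probability at least $9/10$.
\end{theorem}

Theorem~\ref{thm:main} does not cover the adaptive adversary, and its logarithm involves
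$b$. The next theorem has exactly the hypotheses of~\cite{DPT21}. It improves their bound
by a factor of $d/\lambda$, up to logarithms, and its sample size does not depend on $b$.

\begin{theorem}[ReLU Regression, Adaptive Model]\label{thm:adaptive}
In the adaptive model, the conclusion of Theorem~\ref{thm:main} holds with
$O\big(\frac{d^2}{\rho\lambda\beta^2}\log\frac{d}{\rho\lambda\beta}\big)$ samples.
\end{theorem}

Finally, none of the four exponents in $d/(\rho\lambda\beta^2)$ can be lowered. The proof
is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge2$, $\rho\le1/5$, $\lambda\le1/4$ and $1/4\le\eta<1/2$. There is a
$(\rho,\lambda)$-anti-concentrated distribution on which every algorithm that recovers
ReLUs with probability $9/10$ in the standard model needs
$\Omega\big((d+\beta^{-2})/(\rho\lambda)\big)$ samples. This holds regardless of running
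time, and already for $b=O(\log(d/\lambda))$.
\end{theorem}

\subsection{Technical Overview}

\paragraph{Reweighting the Examples}
We start from the approach of~\cite{DPT21}. They rescale the examples by a
radial-isotropic transformation so that the clean points outweigh the corrupted ones in
every direction. This makes $\ell_1$-minimization exact for linear functions. For ReLUs,
they rescale the points with $\w\cdot\x\ge0$ at each query $\w$ of the ellipsoid method,
and the gradient of the $\ell_1$-loss then separates $\w$ from $\w^*$.

After rescaling, $O(dk)$ points have leverage scores at most $1/k$. An argument from the
theory of $\ell_1$-embeddings~\cite{Tal90,CP15} shows that the clean points then win in
every direction, except with probability roughly $e^{-\Omega(\beta^2k)}$. This gives
Theorem~\ref{thm:linear}. For ReLUs the rescaling changes with the query, and the queries
depend on the noise. A union bound over all halfspaces needs $k\approx d/\beta^2$, which
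gives Theorem~\ref{thm:adaptive}. Theorem~\ref{thm:main} avoids this union bound by
combining the next three ingredients.

\paragraph{Certifying Signs from Rounded Labels}
We use the ellipsoid method only to find many examples with $\w^*\cdot\x\ge0$, since on
these the problem is linear. For this purpose it suffices to know each label to
inverse-polynomial \emph{relative} precision. A gradient computed at this precision
either gives a shallow cut or certifies the sign of one more example
(Lemma~\ref{lem:cut}). Each label can therefore be replaced by logarithmically many bits.

\paragraph{Correcting for Overfitting}
A gradient can be assembled from linear queries to the rounded labels. Suppose we had
several independent copies of the labels. We would answer from the first copy, use the
second to correct the first when they disagree, use the third to correct the second, and
so on. A copy that triggers few corrections reveals little about its noise, so the next
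copy triggers even fewer. After logarithmically many copies there are no corrections, and
the queries are independent of the last copy (Lemma~\ref{lem:chain}).

\paragraph{Hiding Labels among Decoys}
Each example has only one label, so we must manufacture the copies. Splitting the sample
does not obviously work, because an adaptively chosen rescaling could concentrate on
examples that are absent from the last part. We instead put each label into one random
copy and fill the other copies with random decoys. Conditioned on all earlier copies,
\emph{every} example then has a noticeable chance of having its label in the last one.
The conditional mean of the last copy is the mean of the labels multiplied by unknown
positive weights, and such weights preserve the separation property.

\subsection{Related Work}

\paragraph*{Regression with Massart Noise}
The closest work is~\cite{DPT21}, to which we owe both reweighted $\ell_1$-minimization
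and the gradient separation oracle. Chen et al.~\cite{CKMY21} give approximate guarantees
for linear regression in a related model. Diakonikolas et al.~\cite{DKRS22} prove
super-polynomial Statistical Query lower bounds for learning ReLUs with Massart noise
under arbitrary distributions. We compute radial-isotropic transformations
using~\cite{DKT21}; see~\cite{DTK23} for a strongly polynomial algorithm. The
concentration argument of Lemma~\ref{lem:good} is due to Talagrand~\cite{Tal90} and Cohen
and Peng~\cite{CP15}, and was applied to active $\ell_1$-regression in~\cite{PPP21,CD21}.

\paragraph*{Adaptive Data Analysis}
Reusing a sample for adaptively chosen queries is the subject of adaptive data
analysis~\cite{DFH15,BNS16}. Updating a model only when it answers badly, and counting
the possible sequences of updates, are standard tools there; see also~\cite{HR10}. Our
chain of correctors follows the estimator--corrector--learner idea of Gribelyuk et
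al.~\cite{GLW26} from adversarially robust streaming. The recent work~\cite{GLL26} studies
robust streaming together with the optimal dependence on accuracy in adaptive data
analysis. We claim no novelty for the idea behind Lemma~\ref{lem:chain}, and prove the
version that we need, in which the copies are dependent. Our decoys are a form of
randomized response~\cite{War65}, applied to the usual dyadic encoding of
thresholds~\cite{DNPR10,CKS19}. The contribution here is the reduction from exact
recovery to sign certification with rounded labels, together with the use of decoys to
run that reduction on one label per example.

\subsection{Preliminaries}\label{sec:prelim}

We assume $d\ge2$. Examples lie in $\Z^d$ and have entries of magnitude at most $2^b$.
The entries of $\w^*$ are fractions whose numerators and denominators have magnitude at
most $2^b$, and labels are rationals with $\poly(d,b)$ bits. Put
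\[
R=d\,2^b,\qquad \Delta=2^{-2db-1},\qquad \mu=\rho\lambda .
\]
Then $\|\x_i\|_2,\|\w^*\|_2\le R$. Each $\w^*\cdot\x_i$ is a fraction with denominator at
most $2^{db}$, and two distinct such fractions differ by at least $2\Delta$. The
algorithms know $b,\rho,\lambda,\beta$. The last three are used only as lower bounds, so
we may round them down to powers of two; in particular, we only use $\E\sigma_i\ge\beta$.

A \emph{flat} is a proper subspace of $\R^d$ spanned by some, possibly none, of the
examples. There are at most $(m+1)^d$ flats. By Sauer's lemma, there are also at most
$(m+1)^d$ sets of the form $\{i:\w\cdot\x_i\ge0\}$.

\begin{fact}[Relative VC Inequality, see~\cite{BEHW89}]\label{fact:vc}
Consider a family of sets of VC dimension $D$ and $m\ge C_0(D/\epsilon)\log(2/\epsilon)$
i.i.d.\ samples, where $C_0$ is a universal constant. With probability at least $0.99$,
every set in the family of measure at least $\epsilon$ contains at least $\epsilon m/2$ samples.
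\end{fact}

The sets $\{\x:\w\cdot\x\ge0,\ \vec r\cdot\x\ne0\}$ with $\vec r\neq0$ have VC dimension
$O(d)$, and under Definition~\ref{def:anti} they have measure at least $\mu$. Take
$\vec r$ orthogonal to a given flat. At the sample sizes of Theorems~\ref{thm:main}
and~\ref{thm:adaptive}, we get that with probability at least $0.99$,
\begin{equation}\label{eq:span}
|\{i:\w\cdot\x_i\ge0,\ \x_i\notin U\}|\ge\mu m/2
\quad\text{for every $\w\in\R^d$ and every flat $U$.}
\end{equation}

\section{Warm-up: Linear Regression from Few Samples}\label{sec:linear}

We first show that one reweighting lets the clean points dominate in all directions. We
then recover $\w^*$ one subspace at a time.

\subsection{Balanced Weights}

A \emph{weighted set} $(S,\vec a)$ is a non-empty set $S\subseteq[m]$ with weights
$a_i>0$. We associate with it the subspace
$L=\{(a_i\,\vec r\cdot\x_i)_{i\in S}:\vec r\in\R^d\}$ of $\R^S$ and the orthogonal
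projection $\Pi$ onto $L$. The weighted set is \emph{$k$-balanced} if $\Pi_{ii}\le1/k$
for all $i\in S$. Note that $\Pi_{ii}$ is the squared norm of the $i$-th row of $\Pi$.

\begin{fact}[Theorem 1.4 of~\cite{DKT21}]\label{fact:forster}
Given a multiset $P$ of non-zero points in $\Z^d$ of bit complexity $b$ and $\delta>0$,
one can compute in deterministic $\poly(|P|,d,b,\log(1/\delta))$ time a non-zero subspace
$V$ containing at least a $\dim(V)/d$ fraction of $P$, and a linear map $\vec A:V\to V$,
such that the second moment matrix of the points $\vec A\x/\|\vec A\x\|_2$,
$\x\in P\cap V$, is within $O(\delta)$ of $I_V/\dim(V)$ in spectral norm.
\end{fact}

\begin{lemma}\label{lem:balance}
There is a deterministic polynomial-time procedure \textsc{Balance} that reads no labels
and, given a set $P\subseteq[m]$ of at least $8dk$ indices of non-zero examples, returns
a $k$-balanced weighted set $(S,\vec a)$ with $S\subseteq P$.
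\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:forster} with $\delta$ a small multiple of $1/d$, and let
$S=\{i\in P:\x_i\in V\}$. Then $|S|\ge8k\dim(V)$. Let $a_i$ be the power of two for which
$\tilde\x_i=a_i\vec A\x_i$ has norm in $(1/2,1]$. We have
\[
\Sigma:=\sum_{i\in S}\tilde\x_i\tilde\x_i^T\succeq\frac14\cdot\frac{|S|}{2\dim(V)}I_V\succeq kI_V .
\]
In particular $\vec A$ is invertible, so
$L=\{(\vec r\cdot\tilde\x_i)_{i\in S}:\vec r\in V\}$ and
$\Pi_{ii}=\tilde\x_i^T\Sigma^{-1}\tilde\x_i\le1/k$.
\end{proof}

We call a weighted set \emph{good} if
\begin{equation}\label{eq:good}
\sum_{i\in S}\sigma_i|v_i|\ge\frac\beta2\|\vec v\|_1\quad\text{for all }\vec v\in L. \tag{$\star$}
\end{equation}
This is a quantitative form of the structural condition of~\cite{DPT21}. It does not
involve the values $z_i$, so the adversary has no influence on it.

\begin{lemma}[Balanced Sets Are Good]\label{lem:good}
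Fix a $k$-balanced weighted set, and let the coins $(\sigma_i)_{i\in S}$ be independent
with $\E\sigma_i\ge\beta$. Then the set is good with probability at least
$1-2m\,e^{-\beta^2k/128}$.
\end{lemma}

\begin{proof}
Let $K=\{\vec v\in L:\|\vec v\|_1\le1\}$ and
$Z=\sup_{\vec v\in K}\sum_i(\E\sigma_i-\sigma_i)|v_i|$. The set is good whenever
$Z\le\beta/2$. Let $\sigma'$ be an independent copy of $\sigma$, and let $\varepsilon$ be
a vector of independent uniform signs. The contraction
inequality~\cite[Theorem 4.12]{LT91} states that
\[
\E\,\Phi\Big(\tfrac12\sup_{\vec v\in K}\Big|\sum_i\varepsilon_i\varphi_i(v_i)\Big|\Big)
\le\E\,\Phi\Big(\sup_{\vec v\in K}|\varepsilon\cdot\vec v|\Big)
\]
for convex increasing $\Phi:\R_+\to\R_+$ and $1$-Lipschitz $\varphi_i$ with
$\varphi_i(0)=0$. For $t>0$, we symmetrize and then apply it with $\Phi(u)=e^{4tu}$ and
$\varphi_i(u)=(\sigma_i'-\sigma_i)|u|/2$ to get
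\[
\E e^{tZ}\le\E\exp\Big(t\sup_{\vec v\in K}\sum_i\varepsilon_i(\sigma'_i-\sigma_i)|v_i|\Big)
\le\E\exp\Big(4t\sup_{\vec v\in K}|\varepsilon\cdot\vec v|\Big).
\]
For $\vec v\in K$ we have
$|\varepsilon\cdot\vec v|=|\Pi\varepsilon\cdot\vec v|\le\|\Pi\varepsilon\|_\infty$. Every
row of $\Pi$ has squared norm at most $1/k$, so the right side is at most
$2m\,e^{8t^2/k}$. Markov's inequality with $t=\beta k/32$ gives
$\Pr[Z>\beta/2]\le2m\,e^{-\beta^2k/128}$.
\end{proof}

\subsection{Recovery: Proof of Theorem~\ref{thm:linear}}

We state the algorithm for a subset $I$ of the sample, since it is also the last step of
our ReLU learner.

\begin{algorithm}[H]
\caption{\textsc{RecoverLinear}$(I)$}\label{alg:linear}
\begin{algorithmic}[1]
\State $U\gets\{0\}$
\While{$U\ne\R^d$}
  \State $(S,\vec a)\gets\textsc{Balance}(\{i\in I:\x_i\notin U\})$
  \State Find $\hat\w$ minimizing $\sum_{i\in S}a_i|\hat\w\cdot\x_i-y_i|$ by linear programming
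  \State Record the equations $\w\cdot\x_i=\hat\w\cdot\x_i$ for $i\in S$, and set $U\gets U+\mathrm{span}\{\x_i:i\in S\}$
\EndWhile
\State \textbf{return} the solution $\w$ of the recorded equations
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:recover}
Fix the examples and $I\subseteq[m]$ such that $|\{i\in I:\x_i\notin U\}|\ge8dk$ for every
flat $U$. Suppose that the coins $(\sigma_i)_{i\in I}$ are independent with
$\E\sigma_i\ge\beta$, and that $y_i=\w^*\cdot\x_i$ for all $i\in I$ with $\sigma_i=1$. Then
Algorithm~\ref{alg:linear} runs in polynomial time and returns $\w^*$ with probability at
least $1-2dm\,e^{-\beta^2k/128}$.
\end{lemma}

\begin{proof}
Each iteration increases $\dim U$, so at most $d$ weighted sets are used. They are
$k$-balanced and do not depend on the labels. By Lemma~\ref{lem:good}, all of them are
good with the stated probability. For a good set and any $\vec r$, the triangle
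inequality gives
\[
\sum_{i\in S}a_i\big(|(\w^*+\vec r)\cdot\x_i-y_i|-|\w^*\cdot\x_i-y_i|\big)
\ge\sum_{i\in S}\sigma_ia_i|\vec r\cdot\x_i|
\ge\frac\beta2\sum_{i\in S}a_i|\vec r\cdot\x_i| .
\]
Thus every minimizer satisfies $\hat\w\cdot\x_i=\w^*\cdot\x_i$ on $S$. All recorded
equations hold for $\w^*$, and at the end they have rank $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $k=128\beta^{-2}\ln(40dm)$. If $m$ is a large enough multiple of
$\frac{d}{\rho\beta^2}\log\frac{d}{\rho\beta}$, then $\rho m/2\ge8dk$. By
Fact~\ref{fact:vc}, with probability at least $0.99$ every flat misses at least
$\rho m/2$ examples. In that case Lemma~\ref{lem:recover} applies to $I=[m]$, with
failure probability at most $0.05$.
\end{proof}

\section{ReLU Regression in the Adaptive Model}\label{sec:adaptive}

This section develops the cutting step shared by both of our ReLU learners and proves
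Theorem~\ref{thm:adaptive}.

\subsection{Cutting or Certifying}

Labels enter the cutting step only through comparisons. Let $\cmp(\theta,y)=1$ if
$y\le\theta$, and $\cmp(\theta,y)=-1$ otherwise.

\begin{lemma}\label{lem:cmp}
Let $\w\in\R^d$, $\vec r=\w-\w^*$ and $\theta\ge0$. Then for every $i$,
\[
\cmp(\theta,y_i)\;\vec r\cdot\x_i\ \ge\ \sigma_i|\vec r\cdot\x_i|-2|\w\cdot\x_i-\theta| .
\]
\end{lemma}

\begin{proof}
This is immediate if $\sigma_i=-1$. If $\sigma_i=1$, then $y_i=\relu(\w^*\cdot\x_i)$.
Since $\theta\ge0$, we have $y_i\le\theta$ exactly when $u:=\theta-\w^*\cdot\x_i\ge0$.
Hence $\cmp(\theta,y_i)\,u=|u|$. Replacing $u$ by $\vec r\cdot\x_i$ changes each side by
at most $|\w\cdot\x_i-\theta|$.
\end{proof}

We use the shallow-cut ellipsoid method, started from the ball of radius $2R$ about the origin.

\begin{fact}[Section 3.3 of~\cite{GLS88}]\label{fact:gls}
Given the current ellipsoid $E=\{\vec u:(\vec u-\w)^T\vec M^{-1}(\vec u-\w)\le1\}$ and a
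non-zero rational vector $\vec g$, a \emph{cut along $\vec g$} replaces $E$ by an ellipsoid
that contains
\[
\Big\{\vec u\in E:\ \vec g\cdot(\vec u-\w)\le\sqrt{\vec g^T\vec M\vec g}\big/(d+1)\Big\}
\]
and whose volume is at most $e^{-\Omega(1/d^3)}$ times that of $E$. Any $N$ successive
cuts can be performed deterministically in time polynomial in $N$, $d$, $\log R$ and the
bit complexity of the vectors $\vec g$.
\end{fact}

Let $\gamma=\beta/((4d+6)m)$, and let $\B$ be the ball of radius $\gamma\Delta/(mR)$ about
$\w^*$. The initial ellipsoid contains $\B$. By comparing volumes, there is an explicit
$N=\poly(d,b,\log(m/\beta))$ such that at most $N$ cuts can be made while keeping
$\B\subseteq E$.

The next procedure acts on the current ellipsoid. Its inputs are a weighted set,
coefficients $p_i$, and tolerances $t_i$.

\begin{algorithm}[H]
\caption{\textsc{CutOrCertify}$(S,\vec a,\vec p,\vec t)$}\label{alg:cut}
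\begin{algorithmic}[1]
\State $\vec g\gets\sum_{i\in S}a_ip_i\x_i$ and $T\gets\sum_{i\in S}a_it_i$
\If{$\sqrt{\vec g^T\vec M\vec g}\ge2(d+1)\gamma T$}
  \State Cut $E$ along $\vec g$
\Else
  \State \textbf{return} an index $i_0\in S$ maximizing $a_it_i$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Approximate Separation Condition]\label{lem:cut}
Suppose $\B\subseteq E$. Let $\w$ be the center of $E$, let $\vec r=\w-\w^*$, and let
$\vec v=(a_i\,\vec r\cdot\x_i)_{i\in S}$. Suppose that $|p_i|\le m$ and $t_i\ge\Delta$ for
all $i\in S$, and that
\begin{equation}\label{eq:sep}
\vec p\cdot\vec v\ \ge\ \frac\beta2\|\vec v\|_1-\gamma T. \tag{$\dagger$}
\end{equation}
If Algorithm~\ref{alg:cut} cuts, then the new ellipsoid contains $\B$. If it returns
$i_0$, then $|\vec r\cdot\x_{i_0}|<t_{i_0}$.
\end{lemma}

\begin{proof}
We have $\vec g\cdot\vec r=\vec p\cdot\vec v\ge-\gamma T$ and
$\|\vec g\|_2\le mR\sum_ia_i\le mRT/\Delta$. So every $\vec u\in\B$ satisfies
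\[
\vec g\cdot(\vec u-\w)=\vec g\cdot(\vec u-\w^*)-\vec g\cdot\vec r\le2\gamma T .
\]
If the algorithm cuts, this is at most $\sqrt{\vec g^T\vec M\vec g}/(d+1)$, and $\B$ is
retained. Otherwise, $\w^*\in E$ implies
$\vec g\cdot\vec r\le\sqrt{\vec g^T\vec M\vec g}<2(d+1)\gamma T$. By~\eqref{eq:sep} and the
choice of $i_0$,
\[
\frac\beta2a_{i_0}|\vec r\cdot\x_{i_0}|\le\vec g\cdot\vec r+\gamma T<(2d+3)\gamma T
\le(2d+3)\gamma m\,a_{i_0}t_{i_0}=\frac\beta2a_{i_0}t_{i_0}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\begin{algorithm}[H]
\caption{ReLU recovery in the adaptive model}\label{alg:adaptive}
\begin{algorithmic}[1]
\State $U\gets\{0\}$, and $E\gets$ the ball of radius $2R$ about the origin
\While{$U\ne\R^d$}
  \State $\w\gets$ the center of $E$, and $(S,\vec a)\gets\textsc{Balance}(\{i:\w\cdot\x_i\ge0,\ \x_i\notin U\})$
  \State Run \textsc{CutOrCertify} with $p_i=\cmp(\w\cdot\x_i,y_i)$ and $t_i=\Delta$
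  \If{it returns $i_0$}
    \State Let $\alpha$ be the fraction with denominator at most $2^{db}$ nearest to $\w\cdot\x_{i_0}$
    \State Record the equation $\hat\w\cdot\x_{i_0}=\alpha$, and set $U\gets U+\mathrm{span}\{\x_{i_0}\}$
  \EndIf
\EndWhile
\State \textbf{return} the solution $\hat\w$ of the recorded equations
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $k=128\beta^{-2}\ln(40m(m+1)^{2d})$. If $m$ is a large enough multiple of
$\frac{d^2}{\mu\beta^2}\log\frac{d}{\mu\beta}$, then $\mu m/2\ge8dk$. Condition on
examples satisfying~\eqref{eq:span}. As $\w$ and $U$ vary, \textsc{Balance} has at most
$(m+1)^{2d}$ possible inputs, each of size at least $8dk$. By Lemma~\ref{lem:good}, all
the corresponding outputs are good with probability at least $0.95$. Assume this holds.

In each iteration of Algorithm~\ref{alg:adaptive}, Lemma~\ref{lem:cmp} with
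$\theta=\w\cdot\x_i\ge0$ and~\eqref{eq:good} give
$\vec p\cdot\vec v\ge\sum_i\sigma_i|v_i|\ge\frac\beta2\|\vec v\|_1$. So
Lemma~\ref{lem:cut} applies throughout, and there are at most $N$ cuts. When an index is
returned, $|\w\cdot\x_{i_0}-\w^*\cdot\x_{i_0}|<\Delta$, and therefore
$\alpha=\w^*\cdot\x_{i_0}$. The fraction $\alpha$ is found in polynomial time by continued
fractions. Since $\x_{i_0}\notin U$, the algorithm stops after $d$ such indices and
outputs $\w^*$.
\end{proof}

\section{ReLU Regression from a Near-Linear Sample}\label{sec:main}

We now prove Theorem~\ref{thm:main}. Section~\ref{sec:chain} shows how to answer adaptive
linear queries from a sequence of noisy \emph{views}. Section~\ref{sec:views} builds such
views from the labels, and Section~\ref{sec:final} uses the answers to
satisfy~\eqref{eq:sep}.

\subsection{Answering Adaptive Queries}\label{sec:chain}

Let $\vec Y^1,\dots,\vec Y^J$ be random vectors in $\{\pm1\}^n$, and put $\vec Y^0=0$ and
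$\vec D^j=\vec Y^j-\vec Y^{j-1}$. Let $\F_j$ be the $\sigma$-field generated by
$\vec Y^1,\dots,\vec Y^j$, and let $\bar{\vec Y}=\E[\vec Y^J\mid\F_{J-1}]$. We say that
$\xi$ is \emph{subgaussian given $\F$} if
$\E[e^{\vec q\cdot\xi}\mid\F]\le e^{2\|\vec q\|_2^2}$ for all $\vec q$. We will assume that
\begin{equation}\label{eq:subg}
\begin{gathered}
\vec D^j\text{ is subgaussian given }\F_{j-2}\text{ for }2\le j\le J,\\
\vec Y^J-\bar{\vec Y}\text{ is subgaussian given }\F_{J-1}.
\end{gathered}
\end{equation}
The mechanism keeps \emph{correctors} $\vec P^1,\dots,\vec P^J\in\R^n$, which start at zero
and persist between queries.

\begin{algorithm}[H]
\caption{\textsc{Answer}$(\vec q)$, with threshold $\tau$}\label{alg:answer}
\begin{algorithmic}[1]
\For{$j=1,\dots,J$}
  \While{$|\vec q\cdot(\vec D^j-\vec P^j)|>\tau$}
    \State $\vec P^j\gets\vec P^j+\tau\,\sign\big(\vec q\cdot(\vec D^j-\vec P^j)\big)\,\vec q$
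  \EndWhile
\EndFor
\State \textbf{return} $\vec q\cdot(\vec P^1+\dots+\vec P^J)$
\end{algorithmic}
\end{algorithm}

An \emph{analyst} is a fixed deterministic procedure that sees only the answers and,
whatever answers it receives, asks at most $Q$ queries, each of Euclidean norm at most
$1$. The \emph{ideal run} is the interaction in which the updates of $\vec P^J$ are
skipped. It is determined by $\F_{J-1}$.

\begin{lemma}[Chain of Correctors]\label{lem:chain}
Assume~\eqref{eq:subg}, $2^{J-1}>Jn$ and $\tau^2\ge32\ln(400QJ^2)$. For every analyst, the
mechanism makes at most $Jn$ updates in total. With probability at least $0.98$, the
actual run equals the ideal run and every query $\vec q$ is answered within $(J+1)\tau$
of $\vec q\cdot\bar{\vec Y}$.
\end{lemma}

\begin{proof}
Let $K_j$ be the total number of updates of $\vec P^j$, and let
$K_{\ge j}=K_j+\dots+K_J$. Each update decreases $\|\vec D^j-\vec P^j\|_2^2$ by at least
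$2\tau^2-\tau^2$. Hence the final value of $\vec P^j$ satisfies
\begin{equation}\label{eq:pot}
K_j\tau^2\le\|\vec D^j\|_2^2-\|\vec D^j-\vec P^j\|_2^2=2\vec D^j\cdot\vec P^j-\|\vec P^j\|_2^2 .
\end{equation}
In particular $K_j\le4n/\tau^2\le n$, so $K_{\ge1}\le Jn$.

Fix $j\ge2$ and condition on $\F_{j-2}$. For a fixed vector $\vec P$ and $u>0$,
Markov's inequality and~\eqref{eq:subg} give
\begin{equation}\label{eq:tail}
\Pr\big[2\vec D^j\cdot\vec P-\|\vec P\|_2^2\ge u\big]
\le e^{-u/8}\,\E\exp\big(\vec D^j\cdot\vec P/4-\|\vec P\|_2^2/8\big)\le e^{-u/8}.
\end{equation}
List the updates of $\vec P^{j-1},\dots,\vec P^J$, describing each one by the number of
the query, the index of the corrector, and the sign. This list has length $K_{\ge j-1}$.
It determines the whole run, because the remaining correctors use only
$\vec Y^1,\dots,\vec Y^{j-2}$, which are fixed. Thus the lists of length $s$ yield a fixed
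set of at most $(2QJ)^s$ candidates for the final value of $\vec P^j$.
Apply~\eqref{eq:tail} with $u=s\tau^2/4$ to each of them. Outside an event of probability
at most
\[
\sum_{s\ge1}(2QJ)^se^{-s\tau^2/32}\le\sum_{s\ge1}(200J)^{-s}\le\frac1{100J},
\]
inequality~\eqref{eq:pot} then gives $K_j\le K_{\ge j-1}/4$. (This bound is trivial when
the list is empty.)

With probability at least $0.99$, the last bound holds for all $j\ge2$. We claim that
then $K_{\ge j}\le K_{\ge j-1}/2$ for $2\le j\le J+1$. This is clear for $j=J+1$, where
$K_{\ge J+1}=0$. If it holds for $j+1$, then
\[
K_{\ge j}=K_j+K_{\ge j+1}\le K_{\ge j-1}/4+K_{\ge j}/2,
\]
which proves it for $j$. Consequently $K_J\le2^{-(J-1)}Jn<1$. So $\vec P^J$ is never
updated, and the actual run equals the ideal run.

The queries of the ideal run are determined by $\F_{J-1}$. By~\eqref{eq:subg}, they all
satisfy $|\vec q\cdot(\vec Y^J-\bar{\vec Y})|\le\tau$, except with probability at most
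$2Qe^{-\tau^2/8}\le0.01$. Finally, every answer in the actual run is within $J\tau$ of
$\sum_j\vec q\cdot\vec D^j=\vec q\cdot\vec Y^J$.
\end{proof}

\subsection{Building the Views}\label{sec:views}

From now on we work in the standard model and condition on the examples and on
$z_1,\dots,z_m$. The pairs $(\sigma_i,y_i)$ are then independent across $i$, and the coins
keep their original distribution. This is where the adaptive model is excluded. Write
$F_i(\theta)=\E[\cmp(\theta,y_i)]$.

\paragraph{Rounding}
We compare labels only with points of the grid
\[
\Theta=\big\{\Delta\big((1+\gamma/m)^s-1\big):\ s=0,1,\dots,2^{h-1}-2\big\},
\]
where $h\ge 2$ is the least integer for which $\max\Theta\ge2R^2$. Thus $2^h=O(dbm/\gamma)$.
If $u\in[0,2R^2]$ and $\theta$ is the largest grid point not exceeding $u$, then
\begin{equation}\label{eq:grid}
\theta\ge0\quad\text{and}\quad u-\theta\le(\gamma/m)(u+\Delta).
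\end{equation}

The grid divides $\R$ into $2^{h-1}$ intervals, where each grid point belongs to the
interval on its left. Make these the leaves of a complete binary tree, in order, and
identify each node with the union of the leaves below it. Let $\mathcal N$ be the set of
the $2^h-1$ nodes. Every real number lies in exactly $h$ nodes.

For $\theta\in\Theta$, take the leaf containing $\theta$ and the siblings of the non-root
nodes on its path to the root. These $h$ nodes partition $\R$, and each is contained in
$(-\infty,\theta]$ or in $(\theta,\infty)$. Define $\chi_\theta\in\R^{\mathcal N}$ to be
$1$ on those of the first kind, $-1$ on those of the second kind, and $0$ on all other
nodes. Then, for every $y\in\R$,
\begin{equation}\label{eq:tree}
\|\chi_\theta\|_2^2=h\qquad\text{and}\qquad
\sum_{\nu\in\mathcal N:\ y\in\nu}\chi_\theta(\nu)=\cmp(\theta,y).
\end{equation}

\paragraph{Decoys}
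Independently for each $i\in[m]$, the learner does the following.
\begin{enumerate}
\item It picks a uniformly random \emph{slot} $j_i\in[J]$ and, independently, a uniformly
random node $\nu_i$ among the $h$ nodes containing $y_i$.
\item It draws $\vec Y_i^1,\dots,\vec Y_i^J$ independently and uniformly from $\{\pm1\}^{\mathcal N}$.
\item It overwrites coordinate $\nu_i$ of $\vec Y_i^{j_i}$ with $+1$.
\end{enumerate}
The $j$-th view is the concatenation $\vec Y^j=(\vec Y_1^j,\dots,\vec Y_m^j)$, of
dimension $n=m(2^h-1)$.

\begin{lemma}[Properties of the Views]\label{lem:views}
Let $\pi_i=\Pr[j_i=J\mid\F_{J-1}]$.
\begin{itemize}
\item[(a)] Given $\F_{J-1}$, the pairs $(j_i,\sigma_i)$ are independent across $i$, and
$\pi_i\ge1/(2J)$. Given also that $j_i=J$, the coin $\sigma_i$ has its original distribution.
\item[(b)] $\chi_\theta\cdot\bar{\vec Y}_i=\pi_iF_i(\theta)/h$ for all $i\in[m]$ and $\theta\in\Theta$.
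\item[(c)] The views satisfy~\eqref{eq:subg}.
\end{itemize}
\end{lemma}

\begin{proof}
The variables attached to different examples are independent, and they remain so given
any $\F_j$. Fix $i$ and $0\le j<J$. Given $(j_i,\sigma_i,y_i,\nu_i)$, the density of
$(\vec Y_i^1,\dots,\vec Y_i^j)$ with respect to the uniform distribution equals $1$ if
$j_i>j$, and is at most $2$ otherwise. Bayes' rule therefore gives the following.
\begin{quote}
$(\ast)$ Given $\F_j$, the events $\{j_i=s\}$ for $s>j$ all have the same probability,
which is at least $1/(2J)$. Given also any one of these events, $(\sigma_i,y_i,\nu_i)$
has its original distribution.
\end{quote}
Taking $j=J-1$ proves (a).

Given $(j_i,\nu_i)$ and $\F_j$, the coordinates of the vectors $\vec Y_i^s$ with $s>j$ are
independent, and each is a uniform sign or the constant $1$. The conditional mean of
$\vec Y_i^s$ is $\mathbf 1\{j_i=s\}\,\vec e_{\nu_i}$. By $(\ast)$,
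$\bar{\vec Y}_i=\pi_i\E[\vec e_{\nu_i}]$, and (b) follows from~\eqref{eq:tree}.

For (c), let $j\ge2$ and
$\vec u=(\mathbf 1\{j_i=j\}-\mathbf 1\{j_i=j-1\})\,\vec e_{\nu_i}$. For any
$\vec q_i\in\R^{\mathcal N}$, the preceding paragraph gives
\[
\E\big[e^{\vec q_i\cdot(\vec Y_i^j-\vec Y_i^{j-1})}\mid\F_{j-2},j_i,\nu_i\big]
\le e^{\vec q_i\cdot\vec u+\|\vec q_i\|_2^2}.
\]
By $(\ast)$ we have $\E[\vec u\mid\F_{j-2}]=0$. Since
$|\vec q_i\cdot\vec u|\le\|\vec q_i\|_2$, Hoeffding's lemma gives
$\E[e^{\vec q_i\cdot\vec u}\mid\F_{j-2}]\le e^{\|\vec q_i\|_2^2/2}$. Multiplying over $i$
shows that $\vec D^j$ is subgaussian given $\F_{j-2}$. For $\vec Y_i^J-\bar{\vec Y}_i$ we
argue in the same way given $\F_{J-1}$. The uniform signs contribute a factor of at most
$e^{\|\vec q_i\|_2^2/2}$. By Hoeffding's lemma, so does the centered variable
$\vec q_i\cdot(\mathbf 1\{j_i=J\}\vec e_{\nu_i}-\bar{\vec Y}_i)$, which ranges over an
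interval of length at most $2\|\vec q_i\|_2$.
\end{proof}

\subsection{The Algorithm: Proof of Theorem~\ref{thm:main}}\label{sec:final}

The sample size $m$ determines $\gamma$, $N$, $h$ and $n$ as above. Let $J$ be the least
positive integer with $2^{J-1}>Jn$, and set
\[
Q=m(N+m+1),\qquad \tau=\Big\lceil\sqrt{32\ln(400QJ^2)}\Big\rceil,\qquad
c=\Big\lceil\frac{8J^2h\tau}{\beta}\Big\rceil,\qquad k=hc^2 .
\]
Each of $h$, $J$ and $\tau^2$ is $O(\log(dbm/\beta))$, so
$k=O(\beta^{-2}\log^8(dbm/\beta))$. We take $m$ to be a large enough multiple of
$\frac{d}{\mu\beta^2}\log^8\frac{db}{\mu\beta}$, so that
\begin{equation}\label{eq:m}
\mu m\ge32dk .
\end{equation}

\begin{algorithm}[H]
\caption{ReLU recovery in the standard model}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $m$ samples, and build the slots $j_i$ and the views $\vec Y^1,\dots,\vec Y^J$
\State $C\gets\emptyset$, and $E\gets$ the ball of radius $2R$ about the origin
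\For{at most $N+m+1$ rounds}
  \State $\w\gets$ the center of $E$, and $P\gets\{i\notin C:\w\cdot\x_i\ge0,\ \x_i\ne0\}$
  \If{$|P|<\mu m/4$}
    \State \textbf{return} \textsc{RecoverLinear}$(\{i\in C:j_i=J\})$ \label{line:return}
  \ElsIf{$\|\w\|_2>2R$}
    \State Cut $E$ along $\w$
  \Else
    \State $(S,\vec a)\gets\textsc{Balance}(P)$, with projection $\Pi$
    \State For $i\in S$, let $\theta_i$ be the largest point of $\Theta$ not exceeding $\w\cdot\x_i$
    \For{$l\in S$}
      \State Let $\vec q^l\in\R^n$ have $i$-th block $c\,\Pi_{li}\,\chi_{\theta_i}$ for $i\in S$, and all other blocks zero
      \State $p_l\gets(2Jh/c)\cdot\textsc{Answer}(\vec q^l)$
    \EndFor
    \State Run \textsc{CutOrCertify} with $t_i=\w\cdot\x_i+\Delta$; if it returns $i_0$, add $i_0$ to $C$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that the examples satisfy~\eqref{eq:span}. By~\eqref{eq:m}, every call to
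\textsc{Balance} in the main loop has $|P|\ge\mu m/4\ge8dk$. Its output is therefore
$k$-balanced, and $\|\vec q^l\|_2^2=c^2h\,\Pi_{ll}\le1$. Until it reaches
line~\ref{line:return}, the loop is deterministic, asks at most $Q$ queries, and accesses
the labels and slots only through \textsc{Answer}. So it is an analyst. By
Lemma~\ref{lem:views}(c), the conclusion of Lemma~\ref{lem:chain} holds with probability
at least $0.98$. We assume this event in the first two steps.

\paragraph*{Step 1: The separation condition holds.}
Consider a round that calls \textsc{CutOrCertify}. Let $\vec r=\w-\w^*$ and
$\vec v=(a_i\,\vec r\cdot\x_i)_{i\in S}\in L$, and define $\vec s\in\R^S$ by
$s_i=2J\pi_iF_i(\theta_i)$. By Lemma~\ref{lem:views}(b),
$(2Jh/c)\,\vec q^l\cdot\bar{\vec Y}=(\Pi\vec s)_l$. Hence
\begin{equation}\label{eq:acc}
\|\vec p-\Pi\vec s\|_\infty\le\frac{2Jh(J+1)\tau}{c}\le\frac\beta2 .
\end{equation}
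In particular, $|p_l|\le2J\sqrt{m/k}+1/2\le m$.

Taking expectations in Lemma~\ref{lem:cmp} gives
\[
F_i(\theta)\;\vec r\cdot\x_i\ge\beta|\vec r\cdot\x_i|-2|\w\cdot\x_i-\theta| .
\]
This is a deterministic inequality, valid for all $\w$ and all $\theta\ge0$, so it
applies to the current $\w$ and $\theta_i$. We multiply it by $2J\pi_i$, which lies in
$[1,2J]$ by Lemma~\ref{lem:views}(a). Since $\w\cdot\x_i\in[0,2R^2]$ and $4J\le m$,
inequality~\eqref{eq:grid} gives
\[
s_i\;\vec r\cdot\x_i\ge\beta|\vec r\cdot\x_i|-4J|\w\cdot\x_i-\theta_i|
\ge\beta|\vec r\cdot\x_i|-\gamma t_i .
\]
Summing with weights $a_i$ yields $\vec s\cdot\vec v\ge\beta\|\vec v\|_1-\gamma T$. Since
$\Pi\vec v=\vec v$, it follows from~\eqref{eq:acc} that
\[
\vec p\cdot\vec v=\vec s\cdot\vec v+(\vec p-\Pi\vec s)\cdot\vec v\ge\frac\beta2\|\vec v\|_1-\gamma T,
\]
which is~\eqref{eq:sep}.

\paragraph*{Step 2: The certified set is correct and large.}
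A cut along $\w$ with $\|\w\|_2>2R$ retains $\B$, because
$\w\cdot(\vec u-\w)<0$ whenever $\|\vec u\|_2\le2R$. All other cuts retain $\B$ by Step 1
and Lemma~\ref{lem:cut}. So there are at most $N$ cuts. Every other round either adds a
new index to $C$ or reaches line~\ref{line:return}, and hence that line is reached.

When $i_0$ is added to $C$, Lemma~\ref{lem:cut} gives
$|\vec r\cdot\x_{i_0}|<\w\cdot\x_{i_0}+\Delta$. Thus $\w^*\cdot\x_{i_0}>-\Delta$, which
forces $\w^*\cdot\x_{i_0}\ge0$ by the choice of $\Delta$. In the last round, every index
counted in~\eqref{eq:span} for the current $\w$ lies in $C\cup P$, and $|P|<\mu m/4$. The
final set $C$ therefore satisfies
\begin{equation}\label{eq:C}
\w^*\cdot\x_i\ge0\ \text{ for all } i\in C,\qquad
|\{i\in C:\x_i\notin U\}|\ge\mu m/4\ \text{ for every flat } U.
\end{equation}

\paragraph*{Step 3: The final regression succeeds.}
We drop the assumption that the event of Lemma~\ref{lem:chain} holds, and analyze the
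ideal run. Condition on any outcome of $\F_{J-1}$ for which the ideal run reaches
line~\ref{line:return} with a set $C$ satisfying~\eqref{eq:C}. This fixes $C$. Let
$I=\{i\in C:j_i=J\}$ and $k'=k/(4J)$. Since $Q\ge m^2\ge dm$, we have
$k'\ge16\tau^2/\beta^2\ge512\beta^{-2}\ln(400dm)$.

By Lemma~\ref{lem:views}(a), the elements of $C$ belong to $I$ independently, each with
probability at least $1/(2J)$. For a flat $U$, the expected size of
$\{i\in I:\x_i\notin U\}$ is thus at least $\mu m/(8J)\ge16dk'$. By the Chernoff bound,
all these sets have size at least $8dk'$, except with probability at most
$(m+1)^de^{-2dk'}\le0.01$.

Now condition on the slots as well. By Lemma~\ref{lem:views}(a), the coins
$(\sigma_i)_{i\in I}$ are independent and have their original distribution.
By~\eqref{eq:C}, the clean label of each $i\in I$ is $\w^*\cdot\x_i$.
Lemma~\ref{lem:recover} shows that \textsc{RecoverLinear}$(I)$ returns $\w^*$, except with
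probability at most $2dm\,e^{-\beta^2k'/128}\le0.01$.

\medskip
On the event of Lemma~\ref{lem:chain}, the actual and ideal runs coincide and
produce a set satisfying~\eqref{eq:C}. Adding the failure probabilities
of~\eqref{eq:span}, Lemma~\ref{lem:chain} and Step 3, the algorithm outputs $\w^*$ with
probability at least $0.95$.

For the running time, note that $n$, $Q$ and the number of updates are
$\poly(m,d,b,\beta^{-1})$. The entries of each query are integer multiples of entries of
a projection computed from the examples alone, so they have polynomial bit complexity.
The correctors are integer combinations of polynomially many queries, so the same holds
for the answers and the cuts. Fact~\ref{fact:gls} completes the proof.
\end{proof}

\section{Conclusion}

Under the anti-concentration assumptions of~\cite{DPT21}, a ReLU can be recovered exactly
and efficiently from $\tilde O(d/(\rho\lambda\beta^2))$ samples with standard Massart
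noise. For any fixed noise rate in $[1/4,1/2)$, this matches the information-theoretic
lower bound up to logarithmic factors. Two gaps remain. Against the adaptive adversary,
our bound is near-linear in $d$ for linear functions but quadratic for ReLUs, and we do
not know whether efficient algorithms can do better. Also, when $\eta$ approaches $1/2$,
our upper bound involves the product of $d$ and $\beta^{-2}$, while our lower bound
involves their sum.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The Distribution}
Let $K=\lceil1/\lambda\rceil\ge4$ and $\x=(s,t\vec u)\in\Z\times\Z^{d-1}$, where $s$, $t$
and $\vec u$ are independent. Here $s=1$ with probability $2\lambda$ and $s=-1$ otherwise,
$t=1$ with probability $5\rho$ and $t=0$ otherwise, and $\vec u$ is uniform on
$\{-K,\dots,K\}^{d-1}$.

We verify Definition~\ref{def:anti}. Fix non-zero $\w$ and $\vec r$. Given $t=1$ and either
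value of $s$, the probability that $\vec r\cdot\x=0$ is at most
$1/(2K+1)\le\lambda/2\le1/8$. Let $\alpha=\Pr[w_1s\ge0]\ge2\lambda$. Given any $s$ with
$w_1s\ge0$ and any $t$, the symmetry of $\vec u$ implies that $\w\cdot\x\ge0$ with
probability at least $1/2$. Hence $\Pr[\w\cdot\x\ge0]\ge\lambda$, and
\[
\Pr[\w\cdot\x\ge0,\ \vec r\cdot\x\ne0]\ge\alpha\cdot5\rho\cdot\Big(\frac12-\frac18\Big)=\frac{15\alpha\rho}{8}.
\]
If $w_1s<0$, then $\w\cdot\x\ge0$ forces $t=1$. So
$\Pr[\w\cdot\x\ge0,\ \vec r\cdot\x=0]\le\alpha+\lambda/2\le5\alpha/4$. Together these give
$\Pr[\vec r\cdot\x\ne0\mid\w\cdot\x\ge0]\ge15\rho/(15\rho+10)\ge\rho$.

\paragraph{The Targets}
Let $M=(2dK)^2$, and consider the targets $\w^*=(dKM,\w')$ with $\w'\in[M]^{d-1}$. Their
bit complexity is $O(\log(d/\lambda))$. Since $|\w'\cdot\vec u|<dKM$, the clean label is
$0$ when $s=-1$, and it is $dKM$ when $s=1$ and $t=0$. Call the remaining examples
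\emph{informative}. They have probability $10\rho\lambda$, and their clean labels are
integers between $1$ and $2dKM=M^{3/2}$.

\paragraph{Dependence on the Dimension}
Let $\w'$ be uniform and let the adversary change no labels. Suppose
$m\le(d-1)/(40\rho\lambda)$. By Markov's inequality, with probability at least $1/2$ there
are at most $(d-1)/2$ informative examples. Fix such examples and the randomness of the
algorithm. The label vector takes at most $M^{3(d-1)/4}$ values, so the output is correct
for at most an $M^{-(d-1)/4}\le1/4$ fraction of the targets. The overall success
probability is at most $3/4$. Hence $m=\Omega(d/(\rho\lambda))$ samples are necessary.

\paragraph{Dependence on the Noise Rate}
Fix two distinct targets from the family. Under each of them, let the adversary use the
clean label of the other as $z_i$. The two distributions of $(\x,y)$ differ only on
informative examples where the two clean labels differ. There, these labels have
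probabilities $(1-\eta,\eta)$ in one case and $(\eta,1-\eta)$ in the other. Since
$\beta=1-2\eta\le1/2$, the KL divergence per sample is at most
$10\rho\lambda\,\beta\ln\frac{1+\beta}{1-\beta}\le30\rho\lambda\beta^2$. Success with
probability $9/10$ on both targets requires total variation distance at least $4/5$
between the two sample distributions. By Pinsker's inequality,
$m=\Omega(1/(\rho\lambda\beta^2))$. The two bounds together prove the theorem. \qed

\end{document}
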